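# Near-Optimal k-Flats Need Ω(k²/ε) Coefficients in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Har-Peled and Varadarajan build a near-optimal $k$-flat for a point-set from $k+1$ generators, each an affine combination of a small core-set of its own. We show that, for every $k$ and every sufficiently small $\varepsilon$, a $(1+\varepsilon)$-approximation requires the sizes of these core-sets to add up to $\Omega(k^2/\varepsilon)$ in the worst case. This holds for the radius and for every $L_p$ measure of fit, and is a factor of $k$ more than earlier lower bounds imply. For the radius it is tight up to a logarithm.

For the sum of squared distances we determine the trade-off up to constants. If each generator may use $s\ge 3$ input points, the worst-case ratio is $1+\Theta(k/s)$ for $s\ge k$, and $1+\Theta\big(\sqrt{k/(s\log(2k/s))}\big)$ for $s\le k$.

## 1 Introduction

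Fitting a low-dimensional flat to a point-set $P\subseteq\mathbb{R}^d$ is the basic step of projective clustering and of principal component analysis. When $d$ is large, one wants to describe the flat using a few input points. Har-Peled and Varadarajan [HV02] showed that, for the minimum radius $k$-flat, a number of points independent of $d$ suffices. Their construction finds one direction at a time, and so their flat has a special form. It is the affine hull of *generators* $v_0,\dots,v_k$, where $v_t$ is an affine combination of a small set $Q_t\subseteq P$.

We call $\max_t|Q_t|$ the *sparsity* of such a description, and $\sum_t|Q_t|$ its *weight*. The weight is the number of coefficients used. It is also the quantity through which [HV02] bound both their core-set size and the exponent of their running time.

Each direction adds its own error, so each is computed to accuracy about $\varepsilon/k$. The resulting sparsity is $O((k/\varepsilon)^5\log(k/\varepsilon))$ in [HV02], and $O((k/\varepsilon)\log(k/\varepsilon))$ after the improvement of Shyamalkumar and Varadarajan [SV12]. Must the sparsity depend on $k$ at all?

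The lower bounds we know of do not answer this, because they count distinct points. One needs $\Omega(1/\varepsilon)$ points for $k=0$ (see [KR15]), and $\Omega(k/\varepsilon)$ points for squared distances [DV06, BDM14]. Both allow generators made of $O(1/\varepsilon)$ points each. The same gap appears in the closest earlier work, by Magdon-Ismail and Boutsidis [MB16] on sparse linear encoders. They obtain ratio $1+\varepsilon$ for squared distances with sparsity $O(k/\varepsilon)$, while their lower bound is for the union of the supports.

We prove the following.

- **Weight of a near-optimal flat**: For every $k\ge1$ and every $\varepsilon$ below an absolute constant, there is a point-set on which every $(1+\varepsilon)$-approximate $k$-flat needs weight $\Omega(k^2/\varepsilon)$, and hence sparsity $\Omega(k/\varepsilon)$. One point-set works for all $L_p$ measures, $1\le p\le\infty$. Thus the construction of [HV02, SV12] is optimal in weight and sparsity up to a logarithm.

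  The weight counts points with multiplicity. We claim no new bound on $|\bigcup_t Q_t|$, and no lower bound on running time.

- **Core-sets of combined points**: One may use more generators, and ask only that their affine hull contain a $(1+\varepsilon)$-approximate $k$-flat. For $\varepsilon$ as above, if each generator combines at most $k/\log(k/\varepsilon)$ points, then $\Omega(k/\varepsilon)$ generators are needed in the worst case. For squared distances, that many input points already suffice [BDM14].

- **Few points per generator**: With sparsity $s\le k$, the best radius can exceed the optimum by a factor of $\Omega\big((k/(s\log(2k/s)))^{1/4}\big)$. So bounded sparsity gives no ratio independent of $k$.

- **The trade-off for squared distances**: For $s\ge3$, the worst-case ratio is $1+\Theta(k/s)$ if $s\ge k$, and $1+\Theta\big(\sqrt{k/(s\log(2k/s))}\big)$ if $s\le k$. The same holds for linear subspaces of dimension $k+1$, the setting of [MB16]. With one point per generator, the ratio for linear subspaces is linear in $k$ [DRVW06]. With three points it drops to $\Theta(\sqrt{k/\log(2k)})$.

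For a lower bound it is not enough to show that every sparse combination is far from the optimal flat. The generators can be almost dependent, and their cancellations can produce dense directions. Our upper bound exploits exactly this.

We therefore treat all flats with a given pattern of coefficients as one algebraic variety. We bound its degree, deduce that it has a small net, and show that a random subspace is far from all of it. The plan resembles the counting arguments for matrix rigidity [Val77]. The passage from degree to metric estimates uses volume inequalities for complex varieties, as in Demmel [Dem88].

Section 2 develops this tool. Section 3 constructs the hard point-sets, and Section 4 constructs good sparse flats. The theorems are collected in Section 5, and Section 6 lists open questions.

## 2 Preliminaries

Throughout, $k\ge 1$, and $P$ is a finite point-set not contained in a $k$-flat. The letters $c,C$ denote positive absolute constants, and $\log$ is to base 2. We write $\Pi_U$ for the orthogonal projection onto a linear subspace $U$, and $\mathrm{col}(S)$ for the column space of $S$. For matrices, $\|\cdot\|$ is the operator norm and $\langle A,B\rangle=\mathrm{tr}(A^TB)$.

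**Definition 2.1** The *$L_p$ cost* of a flat $\mathcal G$ is $\big(\frac1{|P|}\sum_{x\in P}\mathrm{dist}(x,\mathcal G)^p\big)^{1/p}$. For $p=\infty$ it is the *radius* $\mathcal{RD}(P,\mathcal G)=\max_{x\in P}\mathrm{dist}(x,\mathcal G)$, whose minimum over $k$-flats is $\mathcal{RD}_k(P)$. The *squared cost* is $\sum_{x\in P}\mathrm{dist}(x,\mathcal G)^2$.

**Definition 2.2** A *system* is a list of points $v_0,\dots,v_K$, together with sets $Q_t\subseteq P$ such that $v_t\in\mathrm{aff}(Q_t)$. Its *size* is $K+1$ and its *weight* is $\sum_t|Q_t|$. It is *$s$-sparse* if $|Q_t|\le s$ for all $t$. It *supports* a flat $\mathcal G$ if $\mathcal G\subseteq\mathrm{aff}(v_0,\dots,v_K)$.

A $k$-flat is *$s$-sparse* if an $s$-sparse system of size $k+1$ supports it. A linear subspace is *$s$-sparse* if it has a basis in which each vector is a linear combination of at most $s$ points of $P$.

The coefficients are arbitrary real numbers, and may depend on all of $P$.

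**Definition 2.3** Let $\rho(k,s)$ be the supremum, over all $d$ and $P\subseteq\mathbb{R}^d$, of the infimum of the squared costs of $s$-sparse $k$-flats, divided by the least squared cost of a $k$-flat. Define $\rho^\circ(k,s)$ in the same way for $k$-dimensional linear subspaces and point-sets of rank greater than $k$. Let

$$\varphi(k,s)=\begin{cases}k/s & s\ge k,\\[2pt] \sqrt{k/(s\log(2k/s))} & s\le k.\end{cases}$$

We use the following standard facts.

**(F1)** A system of $w+M$ polynomial equations in $(y,x)\in\mathbb C^w\times\mathbb C^M$, each of degree at most one in $y$ and at most one in $x$, has at most $\binom{M+w}{w}$ isolated solutions. This is the two-homogeneous Bézout bound [MS87]. Also, the Zariski closure of a linear image of an irreducible affine variety is irreducible, with no larger dimension or degree [Hei83].

**(F2)** Let $V\subseteq\mathbb C^N$ be an irreducible variety of dimension $m$, and let $\omega$ be the volume of the unit ball of $\mathbb C^m$. The $2m$-dimensional volume of $V$ inside an open ball of radius $r$ is at most $\deg(V)\,\omega r^{2m}$. It is at least $\omega r^{2m}$ if the center of the ball lies on $V$ [Chi89].

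**(F3)** Let $X$ be a subset of the unit ball of $\mathbb R^N$, with covering numbers $\mathcal N(\delta)$, and let $h$ be uniform in $\{\pm1\}^N$. Then $\mathbb E\sup_{x\in X}\langle h,x\rangle\le C\int_0^2\sqrt{\ln\mathcal N(\delta)}\,d\delta$. This is Dudley's inequality [Ver18, Theorem 8.1.3].

**(F4)** If $n\ge Cq$, then with probability at least $3/4$ all singular values of a random $n\times q$ sign matrix are at least $\sqrt n/2$. An $m\times r$ matrix with independent mean-zero entries in $[-1,1]$ has norm at most $C(\sqrt m+\sqrt r)$ with positive probability [Ver18, Theorems 4.6.1 and 4.4.5].

Both lower-bound constructions involve linear equations whose coefficients depend on a few parameters. Their solutions fill very little of the unit ball, even when the equations are badly conditioned.

**Definition 2.4** A *pencil* is an $e\times M$ matrix $A(y)$ whose entries are real affine functions of $y\in\mathbb R^w$, where $w\ge1$. Its *regular kernel* is the set of $x\in\mathbb R^M$ such that $A(y)x=0$ for some $y$ with $\mathrm{rank}\,A(y)=e$.

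A set $\mathcal X\subseteq\mathbb R^N$ has *complexity at most $\Lambda$* if it is a linear image of the union of the regular kernels of $J$ pencils, all with the same $e,M,w$, and

$$M-e+w+\ln\binom{M+w}{w}+\ln J\le\Lambda .$$

Such a set is closed under scalar multiplication.

**Lemma 2.5** *Let $\mathcal X\subseteq \mathbb R^N$ be nonempty, of complexity at most $\Lambda$, and let $h$ be uniform in $\{\pm1\}^N$. Then $\mathbb E\sup\{\langle h,x\rangle: x\in\mathcal X,\ \|x\|\le1\}\le C\sqrt\Lambda$.*

*Proof:* Fix one pencil with a nonempty regular kernel. The set $O$ of $y\in\mathbb C^w$ with $\mathrm{rank}\,A(y)=e$ is nonempty and Zariski open. The set

$$I=\{(y,x)\in O\times\mathbb C^M: A(y)x=0\}$$

is a vector bundle of rank $M-e$ over $O$. So its closure $\bar I$ is irreducible of dimension $m=w+M-e$, and $\bar I\setminus I$ has smaller dimension.

The intersection of $\bar I$ with $m$ generic affine hyperplanes consists of $\deg\bar I$ points, all in $I$. Near each of them, the solution set of $A(y)x=0$ coincides with $I$, as $O$ is open. These points are therefore isolated solutions of $e+m=M+w$ equations of the kind in (F1). Hence $\deg\bar I\le\binom{M+w}{w}$.

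By (F1), the part of $\mathcal X$ coming from this pencil lies in an irreducible variety $V\subseteq\mathbb C^N$ of dimension at most $m$ and degree at most $\binom{M+w}w$. Let $\delta\le2$, and take points of $V$ in the unit ball with pairwise distances at least $\delta$. The open balls of radius $\delta/2$ around them are disjoint, and lie in the ball of radius $2$. By (F2), there are at most $\deg(V)(4/\delta)^{2m}$ such points.

The covering numbers of $\{x\in\mathcal X:\|x\|\le1\}$ thus satisfy

$$\ln\mathcal N(\delta)\le\ln J+\ln\binom{M+w}{w}+2m\ln(4/\delta),$$

and (F3) completes the proof. ■

It follows that one subspace can be nearly orthogonal to a whole family of low complexity, while being spread evenly over the coordinates.

**Lemma 2.6** *There is a constant $C_0$ with the following property. Let $n\ge C_0q$, and let $\mathcal U$ be a nonempty family of linear subspaces of $\mathbb R^n$. Suppose that a set $\mathcal X\subseteq\mathbb R^{n\times q}$ of complexity at most $\Lambda$ contains every matrix whose columns lie in a common member of $\mathcal U$. Then there is a $q$-dimensional subspace $E$ such that*

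$$(\Pi_E)_{ii}\le \frac{4q}n\ \text{ for all } i,\qquad \mathrm{tr}(\Pi_E\Pi_U)\le \frac{C_0\Lambda}{n}\ \text{ for all } U\in\mathcal U.$$

*Proof:* By Lemma 2.5, Markov's inequality and (F4), there is an $n\times q$ sign matrix $H$ such that $H^TH\succeq (n/4)I$, and $\langle H,X\rangle\le C\sqrt\Lambda\,\|X\|_F$ for all $X\in\mathcal X$. Let $E=\mathrm{col}(H)$. Then $\Pi_E=H(H^TH)^{-1}H^T\preceq(4/n)HH^T$, which gives the first claim.

Given $U\in\mathcal U$, let $\tau=\mathrm{tr}(\Pi_E\Pi_U)$ and $X=\Pi_UH(H^TH)^{-1}\in\mathcal X$. We have $\langle H,X\rangle=\tau$, and

$$\|X\|_F^2=\mathrm{tr}\big(\Pi_UH(H^TH)^{-2}H^T\big)\le 4\tau/n .$$

Thus $\tau\le C\sqrt{4\Lambda\tau/n}$, that is, $\tau\le4C^2\Lambda/n$. ■

## 3 Hard Point-Sets Exist

Our point-sets are the vertices of a cross-polytope, stretched along a subspace.

**Definition 3.1** For a $k$-dimensional subspace $W\subsetneq\mathbb R^n$ and $L\ge1$, let $T=I+(L-1)\Pi_W$. Let $p_i=Te_i$, where $e_1,\dots,e_n$ is the standard basis, and let $P(W,L)=\{\pm p_1,\dots,\pm p_n\}$.

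Since $T$ moves points parallel to $W$,

$$\mathcal{RD}_k(P(W,L))^2\le\max_i\mathrm{dist}(p_i,W)^2=\max_i(\Pi_{W^\perp})_{ii}.\tag{1}$$

The next lemma bounds the cost of any other flat in terms of its coefficients.

**Lemma 3.2** *Let $\mathcal G$ be a $k$-flat supported by a system for $P(W,L)$ of size at most $K+1$. There are a matrix $S\in\mathbb R^{n\times K}$ and a $k$-dimensional subspace $Y\subseteq\mathrm{col}(S)$ such that, with $d_i=\mathrm{dist}(p_i,TY)$:*

*(i) The number of nonzero entries of $S$ is at most twice the weight of the system. If the system is $s$-sparse, each column has at most $2s$ of them.*

*(ii) $\mathrm{dist}(p_i,\mathcal G)+\mathrm{dist}(-p_i,\mathcal G)\ge2d_i$, and $\mathrm{dist}(e_i,Y)\le d_i\le\|p_i\|$.*

*(iii) $\sum_id_i^2=\mathrm{tr}\,(Z^TT^{-2}Z)^{-1}$, where the columns of $Z$ are an orthonormal basis of $Y^\perp$.*

*Proof:* Order the generators so that $Q_0$ is smallest. Let the columns of $S$ be $T^{-1}(v_t-v_0)$, padded with zero columns if necessary. Column $t$ has at most $|Q_t|+|Q_0|\le2|Q_t|$ nonzero entries, which is (i). The linear subspace parallel to $\mathcal G$ is $TY$ for some $Y\subseteq\mathrm{col}(S)$.

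Project along $TY$. Then $\mathcal G$ becomes a point, and the images of $p_i$ and $-p_i$ are $2d_i$ apart. The triangle inequality gives the first part of (ii). The second part holds because $T$ shortens no vector and $0\in TY$.

As $T$ is symmetric, $(TY)^\perp=\mathrm{col}(T^{-1}Z)$. The projection onto this subspace is $\Pi=T^{-1}Z(Z^TT^{-2}Z)^{-1}Z^TT^{-1}$. Since $\sum_id_i^2=\mathrm{tr}(T\Pi T)$, we get (iii). ■

We first consider ratios close to one. Here $n$ is much larger than $k$, and we choose $W$ nearly orthogonal to the column space of every sparse matrix.

**Lemma 3.3** *There is a constant $0<\gamma\le1/20$ with the following property. Let $n,k,K,w$ be positive integers with $k\le K$, $w\le nK$, and*

$$Kk+w\ln(\mathrm enK/w)\le\gamma nk .$$

*Then there is a set $P$ of $2n$ points in $\mathbb R^n$, with $\mathcal{RD}_k(P)\le1$, such that every $k$-flat supported by a system of size at most $K+1$ and weight at most $w/2$ has $L_1$ cost greater than $1+k/n$.*

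*Proof:* Note that $k\le K\le\gamma n$. Let $\mathcal U$ consist of the spaces $\mathrm{col}(S)$, where $S\in\mathbb R^{n\times K}$ has at most $w$ nonzero entries.

Fix one of the $J=\binom{nK}{w}$ sets of $w$ positions in $S$, and regard the entries there as parameters. The equation $X-SR=0$, in the unknowns $X\in\mathbb R^{n\times k}$ and $R\in\mathbb R^{K\times k}$, is a pencil with $e=nk$ and $M=(n+K)k$. It always has full row rank. Under the map $(X,R)\mapsto X$, the regular kernels of these pencils give all matrices with columns in a common member of $\mathcal U$. As $M+w\le3nK$, this set has complexity at most

$$Kk+w+w\ln(3\mathrm enK/w)+w\ln(\mathrm enK/w)\le5\gamma nk .$$

For $\gamma$ small enough, Lemma 2.6 gives a $k$-dimensional subspace $W$ with $(\Pi_W)_{ii}\le4k/n$, and $\mathrm{tr}(\Pi_W\Pi_U)\le k/16$ for all $U\in\mathcal U$. Let $P=P(W,4)$. By (1), $\mathcal{RD}_k(P)\le1$.

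Let $\mathcal G$ be a flat as in the statement, and take $Y,Z,d_i$ from Lemma 3.2. Since $Y$ lies in a member of $\mathcal U$,

$$\mathrm{tr}(Z^T\Pi_WZ)=k-\mathrm{tr}(\Pi_W\Pi_Y)\ge15k/16 .$$

The matrix $Z^TT^{-2}Z=I-\frac{15}{16}Z^T\Pi_WZ$ is positive definite of order $n-k$, and $Z^T\Pi_WZ$ has rank at most $k$. So $n-2k$ of its eigenvalues equal $1$, and the other $k$ add up to at most $k-(15/16)^2k<k/8$. By Cauchy–Schwarz, the reciprocals of these $k$ eigenvalues add up to at least $8k$. Therefore

$$\sum_id_i^2\ge n+6k .$$

It remains to pass from squares to first powers. We have $d_i^2\le\|p_i\|^2\le1+60k/n\le4$. Also $1-d_i^2\le(\Pi_Y)_{ii}$ by Lemma 3.2(ii), so $\sum_i\max(1-d_i^2,0)\le k$. For $0\le a\le2$,

$$a\ \ge\ 1+\tfrac13(a^2-1)-\tfrac23\max(1-a^2,0).$$

Indeed, this says $a\ge a^2$ on $[0,1]$, and $(a-1)(2-a)\ge0$ on $[1,2]$. Summing over $a=d_i$ gives $\sum_id_i\ge n+2k-2k/3>n+k$. By Lemma 3.2(ii), the $L_1$ cost of $\mathcal G$ is at least $\frac1n\sum_id_i$. ■

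For large ratios we work with orthogonal complements. Now $n$ is only slightly larger than $k$, and it is $W^\perp$ that we choose.

**Lemma 3.4** *Let $1\le s\le k$, and suppose that $\varphi=\varphi(k,s)$ exceeds a sufficiently large constant. There is a set $P$ of at most $4k$ points such that every $s$-sparse $k$-flat has $L_2$ cost at least $c\sqrt\varphi\cdot\mathcal{RD}_k(P)$.*

*Proof:* Let $q=\lceil k/\varphi\rceil$, $n=k+q$ and $w=2ks$. Since $(k/\varphi)^2=ks\log(2k/s)\ge1$, we have $q\le2k/\varphi$. As $\varphi$ is large, $C_0q\le n\le2k$ and $w\le nk$.

Let $\mathcal U$ consist of the spaces $\mathrm{col}(S)^\perp$, where $S\in\mathbb R^{n\times k}$ has rank $k$ and at most $w$ nonzero entries. For each of the $J=\binom{nk}{w}$ sets of positions, the equation $S^TX=0$ in the unknown $X\in\mathbb R^{n\times q}$ is a pencil with $e=kq$ and $M=nq$. It has full row rank exactly when $S$ has rank $k$. We have $M-e=q^2$, and both $J$ and $\binom{M+w}{w}$ are at most

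$$\binom{2nk}{w}\le(2\mathrm ek/s)^{2ks}.$$

The complexity is therefore $O(q^2+ks\log(2k/s))=O(q^2)$.

Take $E$ from Lemma 2.6, and let $W=E^\perp$ and $P=P(W,n)$. By (1), $\mathcal{RD}_k(P)^2\le4q/n\le8/\varphi$.

Let $\mathcal G$ be an $s$-sparse $k$-flat, and apply Lemma 3.2 with $K=k$. Then $Y=\mathrm{col}(S)$, so $Y^\perp\in\mathcal U$. From $T^{-2}\preceq\Pi_E+n^{-2}I$ we get

$$\mathrm{tr}(Z^TT^{-2}Z)\le\mathrm{tr}(\Pi_E\Pi_{Y^\perp})+q/n^2\le Cq^2/n .$$

This matrix has order $q$, so by Cauchy–Schwarz the trace of its inverse is at least $n/C$. By Lemma 3.2, the mean squared distance from $P$ to $\mathcal G$ is at least $\frac1n\sum_id_i^2\ge1/C$. ■

## 4 Good Sparse Flats Exist

We begin with the known upper bound for the radius. It is implicit in [HV02, SV12], and we include the argument to display the sparsity.

**Proposition 4.1** *For every $P$ and $0<\varepsilon\le1/2$, there is an $O((k/\varepsilon)\log(k/\varepsilon))$-sparse $k$-flat of radius at most $(1+\varepsilon)\mathcal{RD}_k(P)$.*

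*Proof:* Let $\delta=\varepsilon/(2k+2)$. We use two results on an arbitrary finite point-set. The convex hull of some $O(1/\delta)$ of its points contains the center of a $(1+\delta)$-approximate smallest enclosing ball [BC03]. The span of some $O(\delta^{-1}\log\delta^{-1})$ of its points contains a line whose radius is within a factor $1+\delta$ of that of the best line through the origin [SV12].

Project along an optimal flat and apply the first result. This gives $Q_0$ and $v_0\in\mathrm{aff}(Q_0)$ such that translating the flat to pass through $v_0$ costs a factor of at most $1+\delta$. Make $v_0$ the origin, and let $u_1,\dots,u_k$ be a basis of the flat.

For $t=1,\dots,k$, project along the span of the current basis vectors other than $u_t$, and apply the second result. It gives a set $Q_t\subseteq P$ and a line. Replace $u_t$ by a vector of $\mathrm{span}(Q_t)$ whose projection spans this line. Each replacement costs a factor of at most $1+\delta$, and $(1+\delta)^{k+1}\le1+\varepsilon$. Finally, $u_t\in\mathrm{aff}(Q_0\cup Q_t)$. ■

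The rest of this section concerns the squared cost. It suffices to treat linear subspaces.

**Lemma 4.2** $\rho(k,s)\le\rho^\circ(k+1,s)$.

*Proof:* Fix $\alpha>\rho^\circ(k+1,s)$, and let $\mu$ be the optimal squared cost of a $k$-flat for $P$. For $h>0$, the set $P\times\{h\}$ has rank greater than $k+1$. The span of the lifted optimal flat has squared cost at most $\mu$ for it. So some $s$-sparse $(k+1)$-dimensional subspace $V$ has squared cost less than $\alpha\mu$.

After a slight perturbation and a rescaling, the coefficients of each basis vector sum to $1$. Then $V$ is the span of $\mathcal G\times\{h\}$, for an $s$-sparse $k$-flat $\mathcal G$.

Let $g$ be the point of $\mathcal G$ nearest to the origin. The angle $\theta$ between $V$ and the last axis satisfies $\cos^2\theta=h^2/(h^2+\|g\|^2)$. If $z$ is the vector to a point $x$ from its nearest point on $\mathcal G$, then

$$\mathrm{dist}((x,h),V)^2=\|z\|^2-\frac{\langle z,g\rangle^2}{h^2+\|g\|^2}\ge\cos^2\theta\cdot\mathrm{dist}(x,\mathcal G)^2 .$$

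For any $x\in P$, we have $h\sin\theta=\mathrm{dist}((0,h),V)\le\|x\|+\sqrt{\alpha\mu}$. So $\theta\to0$ as $h\to\infty$, and $\rho(k,s)\le\alpha$. ■

We now identify $P$ with the matrix whose rows are its points. Let $\mathrm{opt}_r(P)$ be the least squared cost of an $r$-dimensional linear subspace. If $\mathrm{rank}\,P>r\ge1$, the singular value decomposition gives

$$P=AD+B,\qquad A^TA=I_r,\quad A^TB=0,\quad BD^T=0,\quad \|B\|_F^2=\mathrm{opt}_r(P),\tag{2}$$

where $D$ has rank $r$. We use two results of Boutsidis, Drineas and Magdon-Ismail [BDM14].

**(F5)** One can select and rescale at most $4r$ rows so that the corresponding matrices $A_0,B_0$ satisfy $\sigma_r(A_0)\ge1/2$ and $\|B_0\|_F\le\|B\|_F$. Here $\sigma_r$ is the $r$-th singular value. This is their dual set spectral-Frobenius sparsification.

**(F6)** For $r\ge2$ and $0<\varepsilon<1$, the span of some $O(r/\varepsilon)$ rows contains a subspace of dimension at most $r$ and squared cost at most $(1+\varepsilon)\mathrm{opt}_r(P)$.

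Our construction has three steps. First, we pass the subspace through $k-r$ input points. The case $r=0$ of this step is the bound of Deshpande *et al.* [DRVW06].

**Lemma 4.3** *Let $0\le r\le k<\mathrm{rank}\,P$. There are linearly independent points $z_1,\dots,z_{k-r}\in P$ such that the projection $P'$ of $P$ onto their orthogonal complement satisfies $\mathrm{opt}_r(P')\le\frac{k+1}{r+1}\,\mathrm{opt}_k(P)$.*

*Proof:* The case $r=k$ is trivial. Otherwise, take the decomposition (2) for dimension $k$, and let $a_i^T,b_i^T$ be the rows of $A,B$. Since $\sum_i\|a_i\|^2=k$, some $i$ has $a_i\ne0$ and $\|b_i\|^2/\|a_i\|^2\le\|B\|_F^2/k$.

The matrix $\tilde P=A(D+a_ib_i^T/\|a_i\|^2)$ has rank at most $k$. Its $i$-th row is the $i$-th row $z_1$ of $P$, which is nonzero. Moreover,

$$\|P-\tilde P\|_F^2=\|B\|_F^2+\|b_i\|^2/\|a_i\|^2\le\tfrac{k+1}{k}\,\mathrm{opt}_k(P).$$

Projecting onto $z_1^\perp$ leaves $\tilde P$ with rank at most $k-1$, and does not increase this error. Repeat the argument for dimensions $k-1,\dots,r+1$. The factors telescope. ■

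Second, we choose the remaining $r$ directions with small integer coefficients.

**Lemma 4.4** *Let $1\le r<\mathrm{rank}\,P$. There are $m\le4r$ multiples $x_1,\dots,x_m$ of points of $P$, and an integer $m\times r$ matrix $N$ whose columns have $\ell_1$-norm $O(r)$, such that the vectors $u_t=\sum_iN_{it}x_i$ are linearly independent and their span has squared cost at most $37\,\mathrm{opt}_r(P)$.*

*Proof:* Let the $x_i$ be the rows of $P_0=A_0D+B_0$, as given by (F5). Let the columns of $Y_0$ be an orthonormal basis of $\mathrm{col}(A_0)$. Round each entry of $Y_0$, independently and without bias, to a neighboring multiple of $\eta/\sqrt r$. If the constant $\eta$ is small enough, then by (F4) some outcome $Y$ satisfies $\|Y-Y_0\|\le1/2$. Let $N=(\sqrt r/\eta)Y$. Its columns have $\ell_1$-norm at most $\sqrt m\cdot\frac32\sqrt r/\eta\le3r/\eta$.

The matrix $R=Y^TA_0=(Y^TY_0)(Y_0^TA_0)$ has all singular values at least $1/4$. Since $Y^TP_0D^T=RDD^T$ is invertible, the rows of $Y^TP_0$ are independent. They are multiples of the $u_t$, and their span contains the rows of

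$$AR^{-1}Y^TP_0=AD+AR^{-1}Y^TB_0 .$$

The squared cost of the span is thus at most $\|B\|_F^2+\|R^{-1}Y^TB_0\|_F^2\le(1+6^2)\|B\|_F^2$. ■

The vectors $u_t$ are dense. Third, we spread their computation over the other $k-r$ generators, which so far use one point each. Each of those generators carries one intermediate result as a tiny perturbation. Passing to a limit in this way is familiar from approximate bilinear algorithms [Bin80].

A *circuit of fan-in $f$* is a sequence of vectors, called *gates*, in which each gate is a linear combination of at most $f$ vectors taken from $P$ and the earlier gates.

**Lemma 4.5** *Let $z_1,\dots,z_{k-r}\in P$. Suppose that $u_1,\dots,u_r$ are among the gates of a circuit of fan-in $s-1$ with at most $k-r$ gates. If the $k$ vectors $z_a,u_t$ are linearly independent, then their span is a limit of $s$-sparse $k$-dimensional subspaces.*

*Proof:* Pad the circuit with zero gates so that it has $k-r$ of them. Write gate $a$ as $g_a=\sum_{b<a}\alpha_{ab}g_b+\sum_{x\in P}\beta_{ax}x$, with at most $s-1$ nonzero coefficients. For $\delta\ne0$, let

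$$v_a=z_a-\sum_{b<a}\alpha_{ab}z_b+\delta\sum_{x\in P}\beta_{ax}x .$$

This is a combination of at most $s$ points. We have

$$z_a+\delta g_a=v_a+\sum_{b<a}\alpha_{ab}(z_b+\delta g_b),$$

so the $v_a$ have the same span as the vectors $z_a+\delta g_a$.

For each $t$, add the single point $z_a$, where $a$ is the index of a gate equal to $u_t$. We now have $k$ vectors, each using at most $s$ points. Their span is the span of all the $z_a+\delta g_a$ and all the $u_t$. As $\delta\to0$, these tend to the $k$ independent vectors $z_a,u_t$. ■

It remains to make $r$ as large as the budget of gates allows. Lupanov's method of tabulating short sums [Lup56] saves a logarithm in the circuit size, which is what we need to match Lemma 3.4.

**Lemma 4.6** *For $3\le s\le k$, we have $\rho^\circ(k,s)=O(\varphi(k,s))$.*

*Proof:* Let $\lambda=k/s$ and $\ell=1+\lfloor(\log\lambda)/12\rfloor$. Then $\ell=\Theta(\log2\lambda)$, $\ell\le\sqrt\lambda$, and $8^\ell\le8\lambda^{1/4}$. Let $r=\lfloor\beta\sqrt{ks\ell}\rfloor$, for a small constant $\beta\le 1/2$. Note that $r\le\beta k\lambda^{-1/4}$, and that $(k+1)/(r+1)=O(\varphi(k,s))$.

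Take $z_1,\dots,z_{k-r}$ and $P'$ from Lemma 4.3. If $r=0$ we are done. Otherwise apply Lemma 4.4 to $P'$, which has rank greater than $r$. Let $x_1,\dots,x_m$ be the corresponding multiples of the original points of $P$, and let $u_t=\sum_iN_{it}x_i$. The vectors $z_a,u_t$ are independent, and their span has squared cost at most $37\frac{k+1}{r+1}\mathrm{opt}_k(P)$. By Lemma 4.5, it suffices to compute all the $u_t$ with at most $k/2$ gates of fan-in $s-1$.

Split $\{1,\dots,m\}$ into $\lceil m/\ell\rceil$ blocks of size at most $\ell$. Call a nonzero integer vector *short* if it is supported on one block and has $\ell_1$-norm at most $\ell$. Each block has at most $2^\ell\binom{2\ell}{\ell}\le8^\ell$ short vectors. For each short $y$, in order of increasing norm, compute $\sum_iy_ix_i$ from one point and at most one earlier such sum. This takes $O(r8^\ell)$ gates of fan-in $2\le s-1$.

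If the restriction of a column of $N$ to a block has $\ell_1$-norm $b$, it is a sum of $\lceil b/\ell\rceil$ short vectors. So each $u_t$ is a sum of $O(1+r/\ell)$ tabulated vectors. One gate can add $s-2\ge s/3$ of them to a partial sum. The total number of gates is therefore

$$O\big(r8^\ell+r^2/(\ell s)\big)=O(\beta k),$$

which is at most $k/2$ for $\beta$ small enough. ■

## 5 Trade-Offs

We now combine the lemmas. Below, $\varepsilon_0>0$ is a sufficiently small absolute constant.

**Theorem 5.1** *For every $k\ge1$ and $0<\varepsilon\le\varepsilon_0$, there is a set $P$ of at most $2k/\varepsilon$ points with the following property. If a $k$-flat has $L_p$ cost at most $1+\varepsilon$ times the optimum, for some $1\le p\le\infty$, then every system of size $k+1$ supporting it has weight at least $ck^2/\varepsilon$.*

*Proof:* Fix $0<\beta<1$ with $\beta\ln(\mathrm e/\beta)\le\gamma/2$. Let $n=\lfloor k/\varepsilon\rfloor$, $K=k$ and $w=\lfloor\beta nk\rfloor$. For $\varepsilon_0$ small enough, $k\le\gamma n/2$ and $w\ge1$. The function $w\ln(\mathrm enk/w)$ is increasing for $w\le nk$, so Lemma 3.3 applies.

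On its point-set, the optimal $L_p$ cost is at most $\mathcal{RD}_k(P)\le1$. A $k$-flat supported by a system of size $k+1$ and weight at most $w/2$ has $L_1$ cost, and hence $L_p$ cost, greater than $1+k/n\ge1+\varepsilon$. Finally, $w/2=\Omega(k^2/\varepsilon)$. ■

For the radius, Proposition 4.1 matches this up to a factor of $O(\log(k/\varepsilon))$. For $p=2$, Theorem 5.4 matches it up to a constant.

**Theorem 5.2** *For every $k,s\ge1$ and $0<\varepsilon\le\varepsilon_0$, there is a point-set with the following property. If an $s$-sparse system supports a $k$-flat whose $L_p$ cost is at most $1+\varepsilon$ times the optimum, for some $1\le p\le\infty$, then the size of the system is at least*

$$\frac{c\,k^2}{\varepsilon\,\big(k+s\log(2+k/(\varepsilon s))\big)} .$$

*Proof:* Let $n=\lfloor k/\varepsilon\rfloor$, $b=k+s\ln(2+n/s)$ and $K=\lfloor\gamma nk/(4b)\rfloor$. It suffices to show that the size exceeds $K$. If $K<k$, this holds for any point-set.

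Otherwise $b\le\gamma n/4$, and so $s\le n/4$. Let $w=4Ks\le nK$. Then

$$Kk+w\ln(\mathrm enK/w)\le4Kb\le\gamma nk .$$

An $s$-sparse system of size at most $K+1$ has weight at most $w/2$. Apply Lemma 3.3, and conclude as in Theorem 5.1. ■

**Theorem 5.3** *For $1\le s\le k$, there is a point-set $P$ on which every $s$-sparse $k$-flat has radius at least*

$$c\left(\frac{k}{s\log(2k/s)}\right)^{1/4}\mathcal{RD}_k(P).$$

*Proof:* The radius is at least the $L_2$ cost, so Lemma 3.4 gives the claim when $\varphi(k,s)$ exceeds its constant. Otherwise the stated factor is at most $1$, for $c$ small enough. ■

**Theorem 5.4** *For all $k\ge1$ and $s\ge3$,*

$$1+c\,\varphi(k,s)\ \le\ \rho(k,s)\ \le\ \rho^\circ(k+1,s)\ \le\ 1+C\,\varphi(k,s).$$

*The first two inequalities also hold for $s=1,2$.*

*Proof:* The middle inequality is Lemma 4.2.

For the lower bound, suppose first that $s\ge k$. An $s$-sparse $k$-flat is supported by a system of size $k+1$ and weight at most $2ks$. Theorem 5.1, with $p=2$ and $\varepsilon$ a small constant multiple of $k/s$, gives $\rho(k,s)\ge1+\Omega(k/s)$.

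For $s\le k$, it follows that $\rho(k,s)\ge\rho(k,k)\ge1+\Omega(1)$. This suffices when $\varphi(k,s)$ is bounded by a constant. When $\varphi(k,s)$ is large, Lemma 3.4 gives $\rho(k,s)=\Omega(\varphi(k,s))$, since the optimal $L_2$ cost is at most $\mathcal{RD}_k(P)$.

For the upper bound, suppose first that $s\ge C'k$, for a large constant $C'$. Apply (F6) with $r=k+1$ and $\varepsilon=\Theta(k/s)$, so that at most $s$ points are used. If the resulting subspace has dimension less than $k+1$, complete its basis with single points.

If $s<C'k$, then $\varphi(k,s)=\Omega(1)$, so it is enough to show $\rho^\circ(k+1,s)=O(\varphi(k,s))$. For $k\ge2$, this is Lemma 4.6 with dimension $k+1$ and sparsity $\min(s,k+1)$. For $k=1$, Lemma 4.3 with $r=0$ gives ratio at most $3$. ■

## 6 Conclusions

Building a near-optimal $k$-flat one direction at a time costs a factor of $k$ in the number of points per direction. We showed that, in the worst case, every choice of $k+1$ generators pays this factor. For squared distances and $s\ge3$, we also determined the loss from using fewer points, which changes its form at $s\approx k$.

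Some questions remain open:

- What is the worst-case ratio for the radius when $s$ is much smaller than $k$? We do not know whether Theorem 5.3 is tight.
- Does the upper bound of Theorem 5.4 hold for $s=2$? Lemma 4.5 needs three points to simulate an addition.
- The hard point-sets come from a random sign matrix. Is there an explicit family that needs weight $\Omega(k^2/\varepsilon)$?
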